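# Common Information based Markov Perfect Equilibria Are Generically Unique in N-Player LQG Games with Strategy-Independent Beliefs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite-horizon linear-quadratic-Gaussian (LQG) games among $N$ controllers with asymmetric information. The costs are nonnegative and strictly convex in each controller's own action, and the beliefs based on common information do not depend on strategies. For two controllers, Gupta, Nayyar, Langbort and Başar proved under a contraction condition that there is a unique common information based Markov perfect equilibrium. For any $N$, we give a necessary and sufficient condition for such an equilibrium to exist and be unique from every starting time, among all Borel strategies with finite costs. The condition holds on an open dense set of costs of full measure, with no bound on the strength of the interaction. With three or more controllers, information shared within a coalition can cause failures of uniqueness to accumulate. We show that the one-stage equilibrium equations have a bounded inverse exactly when the same condition holds for an explicit family of coalitions, and that finitely many determinants decide this. We also obtain generic existence and uniqueness of a square-integrable Nash equilibrium when nondegenerate noisy observations are shared with a one-step delay and actions are hidden.

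## 1. Introduction

When several controllers with different objectives act on one stochastic system, each must forecast actions that are based on observations it has not seen. The common information approach of [1, 2] makes this problem recursive. If the conditional law of the state and the private information, given the common information, is independent of the strategies, then the game splits into a sequence of one-stage Bayesian games. The equilibria obtained in this way are called *common information based Markov perfect equilibria* (CIMPE).

For two controllers with quadratic costs, the main theorem of [1] (Theorem 4.4 in the arXiv version, whose numbering we follow) gives a unique CIMPE, which is affine. It requires a matrix measuring the strategic interaction to have spectral radius below one at every stage. This paper finds the exact condition for any number of controllers and shows that generic costs satisfy it.

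### 1.1. Previous Work

Contraction conditions for quadratic games go back to Başar, who treated static games and games with one-step delayed observation sharing, for two players [3, 5] and for several [4]. Ui [8] proved uniqueness in static games under monotonicity. Miyashita and Ui [11] studied conditions for uniqueness under all information structures at once.

The closest work is that of Papavassilopoulos. He solved the static *two-player* Gaussian game completely, using Hermite polynomials in the canonical variables of the two signals [6], and then studied the two-player game with one-step delayed observation sharing [7]. The use of a Hermite expansion and the static two-player criterion recalled in Section 4.3 are due to him. Three or more signals do not in general have common canonical variables.

For many players with Gaussian signals, Lambert, Martini and Ostrovsky [9] proved generic existence and uniqueness *within linear strategies* in static games. Miyashita [10] did so for a continuum of players and asked whether nonlinear equilibria can also be excluded. Our results answer the version of this question with finitely many players. Work on LQG games with signaling, such as [12, 13], constructs structured or approximate equilibria.

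### 1.2. Contributions of this Paper

Under the $N$-controller versions of the two informational assumptions of [1], and for equilibria with finite costs, we prove the following.

1. A CIMPE exists and is unique from every starting time if and only if certain explicit determinants are nonzero (Theorem 4.2). We call such games *nonresonant*.
2. The equations of a one-stage game have a bounded inverse if and only if every *closed coalition* is nonresonant, and this has a finite test (Theorem 3.4). This is the main technical result. The obstruction that it describes appears only when $N\ge3$.
3. For an open dense set of costs of full measure, the CIMPE exists, is unique and is affine (Theorem 4.3).

Theorem 5.1 gives a counterpart of the third result for one-step delayed observation sharing, where beliefs do depend on strategies.

### 1.3. Notation

Superscripts index controllers, and an omitted superscript denotes the stacked vector. We write $[N]=\{1,\dots,N\}$ and $|x|_\Phi^2=x^\top\Phi x$. For a subspace $\mathcal V\subset\mathbb R^d$, $\mathcal T_n(\mathcal V)$ is the space of symmetric $n$-tensors over $\mathcal V$, with the Euclidean norm of $(\mathbb R^d)^{\otimes n}$, and $\mathcal T_0(\mathcal V)=\mathbb R$. Linear maps carry the operator norm. The determinant of a map on the zero space is $1$.

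### 1.4. Outline of the Paper

Section 2 formulates the game, and Section 3 analyzes a static auxiliary game. Section 4 contains the main results and two examples. Section 5 treats hidden actions, and Section 6 concludes. The longer proofs are in the appendices.

## 2. Problem Formulation

For $t=1,\dots,T-1$ and $i\in[N]$, the state and observations satisfy

$$X_{t+1}=A_tX_t+B_tU_t+W^0_t,\qquad Y^i_t=H^i_tX_t+W^i_t,\tag{2.1}$$

where $B_t=[B^1_t\ \cdots\ B^N_t]$ and Controller $i$ chooses $U^i_t$. All spaces are finite-dimensional and Euclidean. The vectors $X_1$ and $W^j_t$ are independent centered Gaussians, possibly degenerate.

Controller $i$ minimizes $\mathbb E[c^i_T(X_T)+\sum_{t<T}c^i_t(X_t,U_t)]\in[0,\infty]$, where

$$c^i_t(x,u)=|(x,u)|^2_{R^i_t},\qquad c^i_T(x)=|x|^2_{Q^i}.$$

The blocks of $R^i_t$ are $R^i_{t,jk}$, $0\le j,k\le N$, with index $0$ for the state. Throughout, the costs are *admissible*: $R^i_t\succeq0$, $Q^i\succeq0$ and $R^i_{t,ii}\succ0$.

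### 2.1. Information Structures of the Controllers

The action $U^i_t$ is a Borel function of the common information $C_t$ and the private information $P^i_t$. The private information of different controllers may overlap.

**Assumption 1.** $C_1$ and $P_1$ are linear functions of $Y_1$. For $t\le T-2$ we have $C_{t+1}=(C_t,Z_{t+1})$, and $Z_{t+1}$ and $P_{t+1}$ are linear functions of $(P_t,U_t,Y_{t+1})$.

Put $S_t=(X_t,P_t)$ and $W_t=(W^0_t,W^1_{t+1},\dots,W^N_{t+1})$. Then, for suitable matrices,

$$S_{t+1}=\bar A_tS_t+\bar B_tU_t+\bar D_tW_t,\qquad Z_{t+1}=\tilde A_tS_t+\tilde B_tU_t+\tilde D_tW_t,\tag{2.2}$$

where the state block of the first equation is given by (2.1).

**Assumption 2.** For each $t\le T-1$ there is a Borel kernel $\pi_t$ such that, under every strategy profile, $\pi_t(\cdot\mid C_t)$ is a conditional law of $S_t$ given $C_t$.

These extend Assumptions 1 and 2 of [1]. They hold, for example, when observations and actions are shared with a one-step delay.

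### 2.2. Evolution of Conditional Beliefs

The next lemma is an $N$-controller form of [1, Lemmas 2.2 and 2.3].

**Lemma 2.1.** *Under Assumptions 1 and 2 there are matrices $\Sigma_t\succeq0$ and $L_t$, with $L_t\tilde B_t=\bar B_t$, such that the process*

$$M_1=\mathbb E[S_1\mid C_1],\qquad M_{t+1}=\bar A_tM_t+L_t(Z_{t+1}-\tilde A_tM_t)\tag{2.3}$$

*has the following properties.*

1. *Let $M_t=m$ be arbitrary, let $S_t\sim\mathcal N(m,\Sigma_t)$ be independent of $W_t$, and let each $U^i_t$ be a Borel function of $P^i_t$. Then $S_{t+1}-M_{t+1}\sim\mathcal N(0,\Sigma_{t+1})$, independently of $Z_{t+1}$.*
2. *Under every profile, $S_t-M_t\sim\mathcal N(0,\Sigma_t)$, independently of $C_t$.*

*Proof.* See Appendix A. ∎

Write $M_t=(\hat X_t,M^1_t,\dots,M^N_t)$, let $\hat x$ be the state block of a realization $m$, and set $\hat X_T=X_T$. By (2.1)–(2.3),

$$\hat X_{t+1}=A_t\hat X_t+B_tU_t+\eta_t,\tag{2.4}$$

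where $\eta_t$ is a fixed linear function of $(S_t-M_t,W_t)$ and $W_{T-1}:=W^0_{T-1}$.

### 2.3. Markov Perfect Equilibrium

The *continuation game* $(t,m)$ starts from $M_t=m$ and $S_t\sim\mathcal N(m,\Sigma_t)$, independent of the later noises. At time $s\ge t$, Controller $i$ may use any Borel function of $(Z_{t+1},\dots,Z_s,P^i_s)$.

**Definition 2.2.** Borel laws $U^i_t=g^i_t(M_t,P^i_t)$, $t\ge s$, form a *CIMPE from time $s$* if they give a Nash equilibrium with finite costs in every continuation game $(t,m)$ with $t\ge s$. For $s=1$ we simply say CIMPE.

More generally, laws $g^i_t(C_t,P^i_t)$ are *subgame perfect* if, after every value of every $C_t$, they give a Nash equilibrium with finite costs in the corresponding continuation game.

We identify two laws at time $t$ if they agree $\mathcal N(m,\Sigma_t)$-almost surely for each value of their first argument, where $m$ is the corresponding mean. By Lemma 2.1, this identification affects no cost under any deviation.

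Definition 2.2 is the concept of [1], with prescriptions $g^i_t(m,\cdot)$. There the one-stage strategies are required to be square-integrable, whereas we require only finite equilibrium costs. Example 1 shows that some such requirement is needed.

## 3. An Auxiliary Game

Let $\xi\sim\mathcal N(0,I_d)$, and let $\mathcal V=(\mathcal V_1,\dots,\mathcal V_N)$ be subspaces of $\mathbb R^d$ with orthogonal projections $\Pi_i$. In the static game **AG**, Controller $i$ chooses $U^i\in\mathcal U^i$ as a Borel function of $\Pi_i\xi$ and minimizes $\mathbb E|\ell^i(\xi,U)|^2$. Here $\ell^i$ is affine and vector-valued, and the coefficient $D_i$ of $u^i$ in $\ell^i$ is injective. By an equilibrium of **AG** we mean a Nash equilibrium with finite costs.

Define $G=[G_{ij}]$, $\Lambda$ and $b$ by

$$\tfrac12\nabla_{u^i}|\ell^i|^2=D_i^\top\ell^i=\sum_jG_{ij}u^j+\Lambda_i\xi+b_i.\tag{3.1}$$

The first-order conditions are

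$$\mathbb E\Big[\sum_jG_{ij}U^j+\Lambda_i\xi+b_i\ \Big|\ \Pi_i\xi\Big]=0,\qquad i\in[N].\tag{3.2}$$

### 3.1. Resonance

For a nonempty coalition $J\subset[N]$ and $n\ge0$, define a linear map $\mathcal G^J_n$ on the finite-dimensional space $\bigoplus_{i\in J}\mathcal U^i\otimes\mathcal T_n(\mathcal V_i)$ by

$$(\mathcal G^J_na)^i=\sum_{j\in J}(G_{ij}\otimes\Pi_i^{\otimes n})\,a^j,\qquad \Delta^J_n=\det\mathcal G^J_n.\tag{3.3}$$

We omit $J$ when $J=[N]$, so that $\mathcal G_0=G$. Each $\mathcal G^J_n$ is an orthogonal compression of $G\otimes I$. It is therefore linear in $G$, with norm at most $\|G\|$.

**Definition 3.1.** The pair $(G,\mathcal V)$ is *nonresonant* if $\Delta_n\ne0$ for all $n\ge0$.

**Lemma 3.2.**

1. *A profile with finite costs is an equilibrium of **AG** if and only if it satisfies (3.2). If $\Delta_0\ne0$, a profile has finite costs if and only if it is square-integrable.*
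2. *If $\Delta_0\Delta_1\ne0$, then (3.2) has a solution $U=-G^{-1}b+\zeta(\xi)$, where $\zeta$ is linear and does not depend on $b$. If $(G,\mathcal V)$ is nonresonant, this is the only square-integrable solution. This part holds for an arbitrary matrix $G$.*
3. *If $\Delta_n=0$, there is a nonzero polynomial profile $h$ of degree $n$, depending only on $(G,\mathcal V)$ and centered if $n\ge1$, such that $U+\alpha h$ is an equilibrium for every $\alpha\in\mathbb R$ whenever $U$ is.*

*Proof.* See Appendix B. ∎

### 3.2. Coalitions and a Finite Test

Nonresonance consists of infinitely many conditions. If the subspaces meet pairwise in $\{0\}$, the off-diagonal blocks of $\mathcal G_n$ decay geometrically in $n$. When some controllers share information that others lack, this decay fails, and their coalition has to be examined separately.

Put $\mathcal V_J=\bigcap_{i\in J}\mathcal V_i$ and $\beta_J=\sup_n\|(\mathcal G^J_n)^{-1}\|$, with $\beta_J=\infty$ if some $\mathcal G^J_n$ is singular.

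**Definition 3.3.** A nonempty coalition $J$ is *closed* if $J=\{i:\mathcal V_J\subset\mathcal V_i\}$. The pair $(G,\mathcal V)$ is *regular* if $\Delta^J_n\ne0$ for every closed $J$ and every $n\ge0$.

Thus $J$ is closed when no outsider knows everything that its members know in common. The coalition $[N]$ is always closed, so regular pairs are nonresonant. By the expansion in Appendix B, $\beta_{[N]}<\infty$ means that the linear operator in (3.2) has a bounded inverse on square-integrable profiles.

**Theorem 3.4.** *Let $G$ and $\mathcal V$ be arbitrary.*

1. *The pair $(G,\mathcal V)$ is regular if and only if $\beta_{[N]}<\infty$. In particular, for fixed $\mathcal V$ the regular matrices $G$ form an open set.*
2. *For each closed $J$ there is $\theta_J\in(0,1)$, depending only on $\mathcal V$, with the following property. Let $\beta\in[1,\infty)$ satisfy $\beta_{J'}\le\beta$ for all closed $J'\subsetneq J$, and let the integer $k\ge1$ satisfy*

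$$(k+1)^{d/2}\,(1+\beta\|G\|)\,\theta_J^k\le\tfrac12.\tag{3.4}$$

*If $\Delta^J_n\ne0$ for all $n<k$, then*

$$\beta_J\le\max\Big\{2^{k+1}(k+1)^{d/2}\beta,\ \max_{n<k}\|(\mathcal G^J_n)^{-1}\|\Big\}<\infty.\tag{3.5}$$

*Proof.* See Appendix C. ∎

Part 2 gives a finite test for regularity. Take the closed coalitions in order of increasing size. For each one, choose $k$ by (3.4), evaluate $k$ determinants, and record the bound (3.5). Either a determinant vanishes or regularity is established.

Part 1 is analogous to the HVZ theorem, which describes the essential spectrum of a many-body operator through its subsystems; see [17]. Our proof does not use that theory.

**Remark 1.** The familiar sufficient conditions imply regularity. If best responses form a contraction in a norm equivalent to the $L^2$ norm, a Neumann series gives $\beta_{[N]}<\infty$. If $[w_iG_{ij}]$ has a positive definite symmetric part for some weights $w_i>0$, then its compressions do too, uniformly in $n$, and again $\beta_{[N]}<\infty$.

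## 4. Main Results

### 4.1. One-stage Bayesian Games

In the continuation game $(t,m)$, write $S_t=m+\Sigma_t^{1/2}\xi$ with $\xi$ standard Gaussian. Let $\mathcal V_{t,i}$ be the span of the rows of $\Sigma_t^{1/2}$ that correspond to $P^i_t$. Then $P^i_t-m^i$ and $\Pi_i\xi$ are fixed linear functions of each other.

Starting from $\Phi^i_T=Q^i$, define

$$G_{t,ij}=R^i_{t,ij}+B_t^{i\top}\Phi^i_{t+1}B^j_t,\qquad F_{t,i}=R^i_{t,i0}+B_t^{i\top}\Phi^i_{t+1}A_t.\tag{4.1}$$

If $G_t$ is invertible, define $\Gamma_t$ and $\Phi^i_t\succeq0$ by

$$\Gamma_t=-G_t^{-1}F_t,\qquad |x|^2_{\Phi^i_t}=c^i_t(x,\Gamma_tx)+|(A_t+B_t\Gamma_t)x|^2_{\Phi^i_{t+1}}.\tag{4.2}$$

This is the coupled Riccati recursion of the game with perfect state information [15, Chapter 6]. Thus $G_t$ does not depend on the information structure, and $\mathcal V_t$ does not depend on the costs.

We call the dynamic game *nonresonant*, or *regular*, if $(G_t,\mathcal V_t)$ has that property for $t=T-1,\dots,1$ in turn. Either property includes $\det G_t\ne0$, so the recursion can be continued. We write $\mathcal G^J_{t,n}$ and $\Delta^J_{t,n}$ for the objects in (3.3).

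**Lemma 4.1.** *Let Assumptions 1 and 2 hold. Suppose that the laws after time $t$ form a CIMPE from time $t+1$, with costs $V^i_{t+1}(m)=|\hat x|^2_{\Phi^i_{t+1}}+\mathrm{const}$. For $t=T-1$ nothing is supposed.*

1. *Borel laws at time $t$ extend them to a CIMPE from time $t$ if and only if, for each $m$, they form an equilibrium of a game **AG** with data $G_t$, $\mathcal V_t$, $b=F_t\hat x$, and a matrix $\Lambda$ that does not depend on $m$ or on the constants.*
2. *Suppose also that $G_t$ is invertible and $U_t=\Gamma_t\hat x+\zeta(\xi)$, where $\zeta$ is centered, square-integrable and does not depend on $m$. Then the costs from time $t$ are $|\hat x|^2_{\Phi^i_t}+\mathrm{const}$.*

*Proof.* By Lemma 2.1, whatever is played at time $t$, the game that remains given $Z_{t+1}$ is the continuation game $(t+1,M_{t+1})$. If the others follow the given laws, Controller $i$ pays at least $V^i_{t+1}(M_{t+1})$ there, with equality if it also follows them. Conditioning is legitimate because the costs are nonnegative. Hence the equilibrium conditions in $(t,m)$ are those of the static game with costs

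$$\mathbb E\big[c^i_t(X_t,U_t)+|\hat X_{t+1}|^2_{\Phi^i_{t+1}}\big]+\mathrm{const}.$$

For $t=T-1$ this is immediate.

Substitute (2.4). The part of $\eta_t$ that is linear in $W_t$ is centered and independent of $\xi$, so it contributes a constant. What remains is $\mathbb E\,q^i(\hat x,\xi,U_t)$ for a nonnegative quadratic form $q^i$. We can write $q^i=|\ell^i|^2$ with $\ell^i$ linear. Differentiation gives (3.1) with the stated data, and $D_i^\top D_i=G_{t,ii}\succ0$. This proves Part 1.

For Part 2, $\xi$ and $\zeta$ are centered, so

$$\mathbb E\,q^i(\hat x,\xi,\Gamma_t\hat x+\zeta)=q^i(\hat x,0,\Gamma_t\hat x)+\mathbb E\,q^i(0,\xi,\zeta).$$

The first term is $|\hat x|^2_{\Phi^i_t}$ by (4.2). ∎

### 4.2. Existence and Uniqueness

**Theorem 4.2.** *Consider an $N$-controller game with admissible costs that satisfies Assumptions 1 and 2.*

1. *There is exactly one CIMPE from time $s$ for every $s\in\{1,\dots,T-1\}$ if and only if the game is nonresonant.*
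2. *In that case the CIMPE is also the only subgame perfect profile. It has the form*

$$U^i_t=\Gamma^i_t\hat X_t+\Theta^i_t(P^i_t-M^i_t),\tag{4.3}$$

*where the gains are found from linear systems with matrices $G_t$ and $\mathcal G_{t,1}$.*

3. *Suppose only that $\Delta_{t,0}\Delta_{t,1}\ne0$ for all $t$. Then (4.3) is a CIMPE. If in addition $\Delta_{t,n}=0$ for some $t$ and some $n\ge2$, there is a continuum of CIMPE with distinct action processes, whose laws at time $t$ are polynomial of degree $n$.*

*Proof.* Suppose that $\Delta_{t,0}\Delta_{t,1}\ne0$ for all $t$. Going backward in time, Lemma 3.2 gives the one-stage equilibrium $\Gamma_t\hat x+\zeta_t(\xi)$, which has the form (4.3). By Lemma 4.1 it extends the CIMPE to time $t$ and preserves the form of the costs. Thus (4.3) is a CIMPE.

Now let the game be nonresonant. Take a CIMPE from time $s$, or a subgame perfect profile, and suppose that it agrees with (4.3) after time $t$. Deviations at time $t$ alone show, as in Lemma 4.1, that its time-$t$ laws form an equilibrium of the one-stage game for each value of $M_t$, or of $C_t$. By Parts 1 and 2 of Lemma 3.2, they agree with (4.3). Backward induction proves sufficiency in Part 1, as well as Part 2.

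If the game is not nonresonant, let $t$ be the latest time at which some $\Delta_{t,n}$ vanishes. By the above argument, every CIMPE from time $t$ agrees with (4.3) after time $t$. Take $h$ from Lemma 3.2 and regard $h^i$ as a polynomial in $p^i-m^i$. If a CIMPE from time $t$ exists, adding $\alpha h$ to its time-$t$ laws gives another for each $\alpha\ne0$, by Lemma 4.1. So there is either none or a continuum. This proves necessity.

For the last assertion of Part 3, add $\alpha h$ to (4.3) at time $t$. The function $\zeta_t+\alpha h$ is centered and does not depend on $m$, so the costs from time $t$ change only by constants. The earlier one-stage games keep their equilibria, and the modified profile is a CIMPE. For two values $\alpha\ne\alpha'$, the actions at time $t$ differ by $(\alpha-\alpha')h(\xi)$, which is not almost surely zero. ∎

For a cost specification $c$, let $c_\tau$ be obtained by adding $\tau|u^i|^2$ to $c^i_t$ for all $i$ and all $t<T$.

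**Theorem 4.3.** *Fix the dynamics and an information structure satisfying Assumptions 1 and 2.*

1. *For every admissible $c$, the game with costs $c_\tau$ is regular for all but countably many $\tau\ge0$.*
2. *The regular costs form a relatively open and dense subset of the admissible costs, and the remaining admissible costs have Lebesgue measure zero. The same holds within any linear space of costs that contains the direction $c_1-c_0$, such as the time-invariant costs of [1].*

*For every regular cost there is exactly one CIMPE, and it is affine.*

*Proof.* We show by backward induction that $\Phi^i_t$ is a rational function of $\tau$ that stays bounded as $\tau\to\infty$. If this holds at $t+1$, then $G_t=\tau I+O(1)$ and $F_t=O(1)$. Hence $\Gamma_t$ is rational and $O(1/\tau)$. The added penalty contributes $\tau\Gamma_t^{i\top}\Gamma^i_t=O(1/\tau)$ to (4.2), which completes the induction.

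It follows that $\mathcal G^J_{t,n}=\tau I+O(1)$, so each $\Delta^J_{t,n}$ is a rational function of $\tau$ that is not identically zero. Outside the zeros and poles of these countably many functions, the recursion is well defined and the game is regular. This proves Part 1 and density.

The matrix $G_t$ depends continuously on the costs wherever the later matrices $G_s$ are invertible. Openness therefore follows from Theorem 3.4. The irregular admissible costs thus form a Borel set. By Part 1 it meets every line in the direction $c_1-c_0$ in a countable set, so it is null by Fubini's theorem. The last assertion follows from Theorem 4.2. ∎

Deriving genericity from determinants that do not vanish identically is a standard device, used for linear equilibria in [9]. With infinitely many determinants it does not give openness, which comes here from Theorem 3.4.

### 4.3. The Case of Two Controllers

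Let $N=2$ and $K_t=G_{t,11}^{-1}G_{t,12}G_{t,22}^{-1}G_{t,21}$. Since $G_{t,ii}\succ0$, singletons never resonate, so regularity and nonresonance coincide.

By a Schur complement, $\mathcal G_{t,n}$ is singular exactly when $K_t\otimes(\Pi_1\Pi_2)^{\otimes n}$ has eigenvalue one on $\mathcal U^1\otimes\mathcal T_n(\mathcal V_{t,1})$. The nonzero eigenvalues of $\Pi_1\Pi_2$ are the nonzero squared canonical correlations $\rho_j^2$ of $P^1_t$ and $P^2_t$ given $C_t$. Nonresonance therefore reads

$$\lambda\,\rho_{j_1}^2\cdots\rho_{j_n}^2\ne1\quad\text{for all eigenvalues }\lambda\text{ of }K_t,\text{ all }n\ge0\text{ and all }j_1,\dots,j_n.$$

This is the static criterion of [6], applied at each stage.

Assumption 4 of [1] forces $|\lambda|<1$, so Theorem 4.2 contains [1, Theorem 4.4]. Part 3 of Theorem 4.2 also determines when the affine equilibrium is unique if only the linear equations are assumed to be uniquely solvable. That question was left open in [1, Section 4.3].

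### 4.4. Illustrative Examples

**Example 1.** Let $N=T=2$, with no common information. Let $X_1=(\chi_1,\chi_2)\sim\mathcal N(0,\frac12I)$ and $X_2=X_1+(U^1,U^2)$. Controller $i$ sees $Y^i=\chi_1+\chi_2+W^i$, with unit noise variance, and pays

$$(U^i)^2+\big(\chi_i+U^i-a(\chi_j+U^j)\big)^2,\qquad j\ne i.$$

The first-order conditions are $2U^i-a\,\mathbb E[U^j\mid Y^i]+\frac{1-a}4Y^i=0$, and $\Delta_n=4-a^24^{-n}$. So there is a unique equilibrium exactly when $|a|\notin\{2,4,8,\dots\}$. The theorem of [1] covers $|a|<2$.

At $a=4$ the linear coefficients would have to satisfy $2k_1-2k_2=\frac34=2k_2-2k_1$, so no equilibrium has finite costs. At $a=8$, the profile $U^i=-\frac78Y^i+\alpha((Y^i)^2-2)$ is an equilibrium for every $\alpha$.

For any $a\ne0$, the laws $U^i=\exp((Y^i)^4)$ give each controller infinite cost whatever it does. This is why Definition 2.2 requires finite costs.

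**Example 2.** Let $N=3$ and $T=2$. Controllers 1 and 2 see the same scalar signal, and Controller 3 sees a signal whose correlation with it is $\frac12$. Controller $i$ pays $(\sum_jG_{ij}u^j)^2$, where

$$G=\begin{bmatrix}1&a&1\\a&1&0\\1&0&1\end{bmatrix},\qquad\text{so that}\qquad\Delta_n=1-a^2-4^{-n}.$$

At $a=1$ the equilibrium is unique. At $a=\sqrt{1-4^{-n}}$ there is a continuum of equilibria of degree $n$, and these values tend to $1$. Uniqueness is therefore not an open property when $N=3$. Theorem 3.4 identifies the cause: the closed coalition $\{1,2\}$ has determinant $1-a^2$, which vanishes at $a=1$.

## 5. A Game with Hidden Actions

Now let $C_t=(Y_1,\dots,Y_{t-1})$ and $P^i_t=Y^i_t$, and assume that the observation noises have positive definite covariances. Assumption 2 fails in general for this structure. We combine the backward argument of [4, 5] with Section 3.

For a profile $g$, redefine $\hat X_t$ as the Kalman predictor computed from the nominal laws:

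$$\hat X_1=0,\qquad \hat X_{t+1}=A_t\hat X_t+B_t\,g_t(Y_1,\dots,Y_t)+L_t(Y_t-H_t\hat X_t).$$

Here $L_t$ is the usual predictor gain. When $g$ is played, the error $e_t=X_t-\hat X_t$ and the innovation $Y_t-H_t\hat X_t$ do not depend on $g$. They are jointly Gaussian, centered and independent of $C_t$. Write them as linear functions of a standard Gaussian $\xi$, and let $\mathcal V_{t,i}$ be the subspace revealed by the $i$th block of the innovation.

Define quadratic forms backward from $\Omega^i_T(\hat x,e)=c^i_T(\hat x+e)$. Given $\Omega^i_{t+1}$, put $\Psi^i_{t+1}\hat x=\frac12\nabla_e\Omega^i_{t+1}(\hat x,0)$ and consider

$$\mathbb E\big[\tfrac12\nabla_{u^i}c^i_t(X_t,U_t)+B_t^{i\top}\Psi^i_{t+1}\hat X_{t+1}\ \big|\ C_t,Y^i_t\big]=0,\qquad i\in[N].\tag{5.1}$$

Given $C_t$, this is (3.2) with $b=F_t\hat X_t$, where $G_t$ and $F_t$ are defined by (4.1) with $\Psi$ in place of $\Phi$. If $(G_t,\mathcal V_t)$ is nonresonant, Lemma 3.2 shows that its only square-integrable solution is

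$$U_t=\Gamma_t\hat X_t+\Theta_t(Y_t-H_t\hat X_t),\tag{5.2}$$

with $\Theta_t$ block diagonal. With $u=\Gamma_t\hat x+\Theta_tH_te$, we then set

$$\Omega^i_t(\hat x,e)=c^i_t(\hat x+e,u)+\Omega^i_{t+1}\big(A_t\hat x+B_tu+L_tH_te,\ (A_t-L_tH_t)e\big).$$

**Theorem 5.1.** *Consider the $N$-controller game of this section, with admissible costs. If every $(G_t,\mathcal V_t)$ is nonresonant, then (5.2) is a Nash equilibrium, and every Nash equilibrium with square-integrable actions agrees with it almost surely. The hypothesis holds on a relatively open dense set of admissible costs of full measure.*

*Proof.* See Appendix D. ∎

## 6. Conclusion and Future Work

Under Assumptions 1 and 2, the contraction condition of [1] can be dropped for generic admissible costs and any number of controllers. Existence or uniqueness of a CIMPE can fail only at a resonance between the Riccati matrices and the geometry of the private information.

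Two questions remain. Our finite test decides regularity, and we do not know a finite test for nonresonance at irregular points such as $a=1$ in Example 2. Also, after a resonance of degree zero or one at time $t$, we show that unique solvability fails from time $t$, but we do not describe which equilibria extend to earlier times.

## Appendix A. Proof of Lemma 2.1

Part 2 holds at $t=1$ because $(S_1,C_1)$ is Gaussian. Assume that it holds at $t$. We drop this index and mark time $t+1$ by $+$. Put

$$E=S-M,\qquad \nu=\tilde AE+\tilde DW,\qquad \mu=\bar AE+\bar DW.$$

Then $Z^+=\tilde AM+\tilde BU+\nu$ and $S^+=\bar AM+\bar BU+\mu$. The Gaussian vector $(E,W)$ is independent of $C$. Write $\mu=L^0\nu+\epsilon$, where $\epsilon$ is independent of $\nu$, and let $\Sigma^+$ be the covariance of $\epsilon$. Let $\mathcal O$ be the support of $\nu$, which is a subspace.

*Step 1: the gain.* Fix the laws before time $t$, and let $\mathbb P^u$ correspond to the constant action $U=u$. Under $\mathbb P^u$, the conditional law of $S^+$ given $C^+$ is Gaussian with covariance $\Sigma^+$ and mean

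$$\bar AM+\bar Bu+L^0(Z^+-\tilde AM-\tilde Bu).$$

If $\tilde Bu\in\mathcal O$, the laws of $C^+$ under $\mathbb P^u$ and $\mathbb P^0$ are equivalent. Assumption 2 then forces $\bar Bu=L^0\tilde Bu$. Hence

$$L(o+\tilde Bu)=L^0o+\bar Bu,\qquad o\in\mathcal O,$$

is a well-defined linear map, which we extend linearly to the whole space. It satisfies $L\tilde B=\bar B$. With $M^+$ given by (2.3), we have $S^+-M^+=\epsilon$ for all actions. Also, $\pi^+(\cdot\mid C^+)=\mathcal N(M^+,\Sigma^+)$ holds $\mathbb P^u$-almost surely for each $u$.

*Step 2: independence.* Suppose that the block $\tilde B^i$ is nonzero. Choose $u$ supported on block $i$ with $\tilde Bu\ne0$. Let $y$ be any nondegenerate linear functional of $E^i=P^i-M^i$, and play $U=u\mathbf 1_{\{y>0\}}$.

The resulting law of $C^+$ is dominated by the sum of its laws under $\mathbb P^0$ and $\mathbb P^u$. Step 1 and Assumption 2 therefore give $\mathbb E[\epsilon\mid C^+]=0$. Consequently

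$$0=\mathbb E[\epsilon(Z^+-\tilde AM)^\top]=\mathbb E[\epsilon\mathbf 1_{\{y>0\}}](\tilde Bu)^\top=\frac{\operatorname{Cov}(\epsilon,y)}{\sqrt{2\pi\operatorname{Var}y}}\,(\tilde Bu)^\top.$$

So $\epsilon$ is uncorrelated with $E^i$. By joint Gaussianity, $\epsilon$ is independent of $\big(\nu,(E^i)_{i:\tilde B^i\ne0}\big)$.

For any $m$ and any Borel laws, $Z^+$ is a function of this last vector. This proves Part 1. Conditioning on $C$ gives Part 2 at time $t+1$. ∎

## Appendix B. Proof of Lemma 3.2

*Part 1.* Suppose that $\ell^i=\ell^i(\xi,U)$ is square-integrable. The deviation $U^i+\delta$ has cost $\mathbb E|\ell^i+D_i\delta|^2$. Since $D_i$ is injective, this is finite exactly when $\delta$ is square-integrable. By the projection theorem, $\delta=0$ is optimal exactly when $\mathbb E[D_i^\top\ell^i\mid\Pi_i\xi]=0$, which is (3.2).

If all costs are finite, (3.1) shows that $GU$ is square-integrable. So is $U$ when $G$ is invertible. The converse is clear.

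*Parts 2 and 3.* We use the Wiener chaos expansion [14, Chapters 2–4]. There are linear maps $\mathcal I_n$ from $\mathcal T_n(\mathbb R^d)$ to polynomials in $\xi$, with $\mathcal I_n(v^{\otimes n})=\mathrm{He}_n(v^\top\xi)$ for unit vectors $v$, where $\mathrm{He}_n$ is the monic Hermite polynomial. They have three properties:

- Their ranges are mutually orthogonal, and $\mathbb E\,\mathcal I_n(a)^2=n!\|a\|^2$.
- Every square-integrable function of $\Pi_i\xi$ has a unique expansion $\sum_n\mathcal I_n(a_n)$ with $a_n\in\mathcal T_n(\mathcal V_i)$.
- $\mathbb E[\mathcal I_n(a)\mid\Pi_i\xi]=\mathcal I_n(\Pi_i^{\otimes n}a)$.

Expand a square-integrable profile componentwise as $U=\sum_n\mathcal I_n(a_n)$. Then (3.2) is equivalent to

$$Ga_0=-b,\qquad \mathcal G_1a_1=-(\Lambda_i\Pi_i)_{i\in[N]},\qquad \mathcal G_na_n=0\quad(n\ge2).$$

This proves Part 2. For Part 3, take $h=\mathcal I_n(a)$ with $0\ne a\in\ker\mathcal G_n$. Adding $\alpha h$ preserves both the finiteness of the costs and (3.2), so Part 1 applies. ∎

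## Appendix C. Proof of Theorem 3.4

Fix a closed coalition $J$. The idea is to contract a tensor repeatedly along one direction. This suppresses the controllers who do not observe that direction and leaves the equations of a smaller closed coalition. Averaging over directions then recovers the tensor.

*Step 1: removing the information common to $J$.* For $i\in J$ let $\mathcal V_i'=\mathcal V_i\cap\mathcal V_J^\perp$. The projection $\Pi_i$ is the identity on $\mathcal V_J$ and maps $\mathcal V_J^\perp$ onto $\mathcal V'_i$. Hence $\mathcal G^J_n$ leaves

$$\mathcal H_n=\bigoplus_{i\in J}\mathcal U^i\otimes\mathcal T_n(\mathcal V'_i)$$

invariant. Denote the restriction by $\tilde{\mathcal G}^J_n$.

Let $\operatorname{Sym}$ be the orthogonal projection onto symmetric tensors. The maps $z\otimes a\mapsto\binom nl^{1/2}\operatorname{Sym}(z\otimes a)$ identify $\bigoplus_{l\le n}\mathcal T_{n-l}(\mathcal V_J)\otimes\mathcal T_l(\mathcal V'_i)$ isometrically with $\mathcal T_n(\mathcal V_i)$. Under this identification,

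$$\mathcal G^J_n=\bigoplus_{l\le n}I_{\mathcal T_{n-l}(\mathcal V_J)}\otimes\tilde{\mathcal G}^J_l.\tag{C.1}$$

The summand with $l=n$ is always present. To prove Part 2 it therefore suffices to show that

$$\|a\|\le2^{k+1}(k+1)^{d/2}\beta\,\|\mathcal G^J_na\|\qquad\text{for }a\in\mathcal H_n,\ n\ge k.\tag{C.2}$$

This is trivial if $\mathcal V_J^\perp=\{0\}$, so assume that $d'=\dim\mathcal V_J^\perp\ge1$.

*Step 2: the constant $\theta_J$.* Complexify all spaces, which leaves operator norms unchanged. Let $\mathbb S$ be the unit sphere of the complexification of $\mathcal V_J^\perp$. For $v\in\mathbb S$ put $J(v)=\{i\in J:\Pi_iv=v\}$.

We have $J(v)\ne J$, because $v\notin\mathcal V_J$. If $J(v)$ is nonempty, it is closed. Indeed, suppose that $\mathcal V_{J(v)}\subset\mathcal V_i$. Then $\mathcal V_J\subset\mathcal V_i$, so $i\in J$. Also $v\in\mathcal V_{J(v)}\subset\mathcal V_i$, so $i\in J(v)$.

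Let $r(v)=\max_{j\in J\setminus J(v)}|\Pi_jv|<1$. The open balls with centers $v\in\mathbb S$ and radii $(1-r(v))/2$ cover $\mathbb S$. Choose a finite subcover, and let $\theta_J<1$ be the largest value of $(1+r(v))/2$ among its centers. Every $w\in\mathbb S$ then has a center $v$ with

$$r(v)+|w-v|\le\theta_J,\qquad 1+|w-v|\le2.\tag{C.3}$$

*Step 3: contraction along a center.* Define $\iota_w(x_1\otimes\cdots\otimes x_n)=(w^\top x_1)\,x_2\otimes\cdots\otimes x_n$. This map is linear in $w$, has norm at most $|w|$, and satisfies

$$\iota_w\,\Pi_i^{\otimes n}=\Pi_i^{\otimes(n-1)}\,\iota_{\Pi_iw}.\tag{C.4}$$

On symmetric tensors, contractions along different vectors commute.

Let $a\in\mathcal H_n$ and $f=\mathcal G^J_na$. Fix $v\in\mathbb S$ and $0\le l\le n$, and write $J'=J(v)$, $r=r(v)$ and $z=\iota_v^la$.

For $j\in J\setminus J'$ we have $a^j=\Pi_j^{\otimes n}a^j$, so (C.4) gives $\|z^j\|\le r^l\|a^j\|$. For $i\in J'$ we have $\Pi_iv=v$, so (C.4) gives

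$$\iota_v^lf^i=\sum_{j\in J}(G_{ij}\otimes\Pi_i^{\otimes(n-l)})z^j.$$

If $J'$ is nonempty, move the terms with $j\notin J'$ to the other side. This yields

$$\big\|\mathcal G^{J'}_{n-l}(z^j)_{j\in J'}\big\|\le\|f\|+\|G\|\,r^l\|a\|.$$

Since $\beta_{J'}\le\beta$, adding the bounds for the two groups of components gives

$$\|\iota_v^la\|\le\beta\|f\|+(1+\beta\|G\|)\,r^l\|a\|.\tag{C.5}$$

This inequality also holds when $J'$ is empty.

*Step 4: an arbitrary direction.* Let $n\ge k$ and $w\in\mathbb S$, and choose $v$ as in (C.3). Expand

$$\iota_w^ka=\sum_{l=0}^k\binom kl\iota_{w-v}^{k-l}\,\iota_v^la.$$

Applying (C.5) to each term and then using (C.3), we obtain

$$\|\iota_w^ka\|\le2^k\beta\|f\|+(1+\beta\|G\|)\,\theta_J^k\|a\|.\tag{C.6}$$

*Step 5: averaging.* Use a real orthonormal basis of $\mathcal V_J^\perp$. For a multi-index $\gamma$ of length $k$, let $a_\gamma$ be the corresponding $k$-fold contraction of $a$. By symmetry,

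$$\iota_w^ka=\sum_{|\gamma|=k}\frac{k!}{\gamma!}w^\gamma a_\gamma,\qquad \|a\|^2=\sum_{|\gamma|=k}\frac{k!}{\gamma!}\|a_\gamma\|^2.$$

Under the uniform probability measure on the complex sphere $\mathbb S$, the monomials $w^\gamma$ are orthogonal, with squared norms $(d'-1)!\,\gamma!/(d'-1+k)!$ [16, Section 1.4]. Therefore

$$\int_{\mathbb S}\|\iota_w^ka\|^2\,dw=\binom{k+d'-1}{k}^{-1}\|a\|^2\ge(k+1)^{-d}\|a\|^2.$$

Together with (C.6) and (3.4), this gives $\|a\|\le2^k(k+1)^{d/2}\beta\|f\|+\frac12\|a\|$. This is (C.2), and Part 2 is proved.

*Step 6: proof of Part 1.* If $(G,\mathcal V)$ is regular, Part 2 and induction on $|J|$ give $\beta_J<\infty$ for every closed $J$, including $[N]$.

Conversely, suppose that some $\Delta^J_n$ vanishes for a closed $J$. If $J=[N]$, then $\beta_{[N]}=\infty$ by definition. Otherwise, (C.1) gives an $l$ and a nonzero $a\in\ker\tilde{\mathcal G}^J_l$.

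Since $J$ is closed, $\mathcal V_J\cap\mathcal V_j$ is a proper subspace of $\mathcal V_J$ for each $j\notin J$. Choose a real unit vector $v\in\mathcal V_J$ outside these finitely many subspaces. Then $r=\max_{j\notin J}|\Pi_jv|<1$. For $n\ge l$, put

$$a_n^i=\operatorname{Sym}(v^{\otimes(n-l)}\otimes a^i)\quad(i\in J),\qquad a_n^i=0\quad(i\notin J).$$

We have $\|a_n\|=\binom nl^{-1/2}\|a\|$. The $i$th component of $\mathcal G_na_n$ is

$$\operatorname{Sym}\Big((\Pi_iv)^{\otimes(n-l)}\otimes\sum_{j\in J}(G_{ij}\otimes\Pi_i^{\otimes l})a^j\Big).$$

It vanishes for $i\in J$, and has norm at most $r^{n-l}\|G\|\|a\|$ for $i\notin J$. Hence $\|\mathcal G_na_n\|/\|a_n\|\to0$, and $\beta_{[N]}=\infty$.

Finally, replacing $G$ by $G'$ changes each $\mathcal G_n$ by at most $\|G-G'\|$ in norm. So the inverses remain uniformly bounded when $\|G-G'\|<1/\beta_{[N]}$. This proves openness. ∎

## Appendix D. Proof of Theorem 5.1

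Under every profile, the law of $(Y_1,\dots,Y_t)$ is equivalent to Lebesgue measure, because the observation noises have positive densities. Changing control laws on null sets therefore affects no cost under any deviation.

*Uniqueness.* Let $g$ have square-integrable actions and satisfy (5.2) after time $t$. Let Controller $i$ add $\alpha\delta$ to its action at time $t$, where $\delta$ is a bounded function of $(C_t,Y^i_t)$. All other laws are kept as functions of the observations.

The nominal predictor $\hat X_{t+1}$ does not change, while $X_{t+1}$ moves by $\alpha B^i_t\delta$. The expected cost after time $t$ is thus

$$\mathbb E\,\Omega^i_{t+1}(\hat X_{t+1},\,e_{t+1}+\alpha B^i_t\delta)+\mathrm{const}.$$

The error $e_{t+1}$ is centered and independent of $(Y_1,\dots,Y_t)$. Hence the derivative of the total cost at $\alpha=0$ vanishes for all such $\delta$ exactly when the $i$th equation of (5.1) holds. If $g$ is a Nash equilibrium, Lemma 3.2, applied for almost every value of $C_t$, gives (5.2) at time $t$. Backward induction proves uniqueness.

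*Existence.* The profile $g^*$ defined by (5.2) is linear in the observations and satisfies (5.1). Write any deviation of Controller $i$ as $g^{*i}_t+\delta_t$. The resulting trajectory is the nominal one plus a linear function of $\delta=(\delta_t)_t$, and the change in $Y_t$ involves only $\delta_1,\dots,\delta_{t-1}$. By induction, $\delta_t$ is a function of the nominal $(C_t,Y^i_t)$.

The realized cost changes by $\sum_t\delta_t^\top\kappa_t+q(\delta)$, where the $\kappa_t$ are Gaussian and $q$ is a deterministic quadratic form. The form $q$ is positive definite, since all stage costs are nonnegative and the first nonzero $\delta_t$ contributes $\delta_t^\top R^i_{t,ii}\delta_t$. Moreover, $q(\delta)$ is at most twice the sum of the nominal and the new realized costs. A deviation with finite cost therefore has square-integrable $\delta$.

By the derivative computation above, (5.1) says that $\mathbb E[\kappa_t\mid C_t,Y^i_t]=0$. The expected cost thus changes by $\mathbb E\,q(\delta)\ge0$.

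*Genericity.* Under the costs $c_\tau$, suppose that the forms $\Omega^i_{t+1}$ are rational in $\tau$ and bounded as $\tau\to\infty$. Then $\Gamma_t$ and $\Theta_t$ solve linear systems with matrices $\tau I+O(1)$ and bounded right sides. So they are rational and $O(1/\tau)$, and $\Omega^i_t$ is again rational and bounded. The recursion is also continuous in the costs wherever all $\Delta_{t,0}\Delta_{t,1}$ are nonzero. Since Theorem 3.4 holds for arbitrary $G$, the rest of the proof of Theorem 4.3 applies unchanged. ∎
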